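# Conservative Offline Adaptation Against Opponents That Adapt Back

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative offline adaptation maximizes the return that the logs of a target agent can guarantee. Its existing theory assumes that the target never changes its policy. We determine what logs guarantee when the target may notice that it is being exploited and respond. The data are $n$ matches, each consisting of $H$ rounds of an arbitrary finite game, and the target may carry $m$ hidden states from round to round. The answer is a convex program with two budgets: one in KL divergence, priced at $H$, and one in Hilbert's projective metric, priced at $m$. When the logged behavior is stationary and deterministic, the cheapest combination of the two gives the logarithm of the sample complexity, asymptotically within a factor of two, in every game. The program is asymptotically exact when either memory or match length is abundant, including for randomized behavior. In long matches of a matrix game, the guaranteed return is an expectile of the logged action values, with odds $n^{1/m}$. If the rollout policy is suboptimal but earns at least the game value, the guaranteed gain over it has order $\min\{1,\log n/m+\sqrt{\log n/H}\}$.

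## 1 Introduction

Players prepare for an opponent by studying its past games. Wu et al. [1] formalize this as **offline policy adaptation**: the game is known, the target agent is seen only through a dataset, and the learner must produce a policy that exploits it. They maximize the worst-case return over all targets consistent with the dataset. This objective allows *risk-free deviation* from the recorded play.

Their guarantee requires the target to be one fixed Markov policy, and they leave non-stationary opponents to future work. The restriction matters. A person who keeps losing to the same trick will change strategy, and the targets in several of their own experiments are recurrent networks. Such an opponent can look stationary in every recorded game because nobody in those games exploited it. This paper asks how much deviation remains risk-free when that possibility is admitted.

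There are two difficulties. First, covering every state of the game does not cover the opponent's hidden states. Importance sampling over whole matches is always valid, but a constant change of policy then costs exponentially many matches in $H$. Second, the learner may exploit in bursts, at random times, or in response to what it sees. An impossibility result must defeat all these policies at once.

We resolve both. Let $p$ be the law of a logged round and $P$ the law of a round under the policy we want to play. We show that the price of this deviation is governed by

$$\min_q\ \big\{\,H\cdot \mathrm{KL}(P\|q)+m\cdot d(q,p)\,\big\},\qquad d(q,p)=\max_x\log\frac{q(x)}{p(x)}-\min_x\log\frac{q(x)}{p(x)}, \tag{1}$$

and that $n$ matches provide a budget of about $\log n$. Here $d$ is Hilbert's projective metric.

For achievability, we prove a change-of-measure inequality whose cost depends on the number of hidden states and not on the horizon (Theorem 4.1), and turn it into tests on the dataset (Theorem 4.4). For impossibility, we construct one $m$-state opponent that reproduces the data and holds *every* policy to the corresponding value (Theorem 4.3). Together they give the sample exponent, its exact limits, and the order of the risk-free gain (Section 4.4).

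## 2 Related Work

**Opponent exploitation.** Restricted Nash responses [2], safe exploitation [3], and recent work combining regret minimization with minimax play [4] limit the loss against an arbitrary opponent. Li and Huang [5] certify the worst-case value of each deployed exploit. None of these floors exceeds the game value. Like [1], we use data to guarantee more than the game value. Policy regret treats adaptive opponents with online interaction [6].

**Offline RL and evaluation.** High-confidence importance sampling [7] needs no model of the opponent, and Theorem 4.4(ii) is an instance of it. Better horizon dependence under hidden state has been obtained from mixing, by weighting short windows [8], or from revealing conditions [9]. Our window test borrows the weighting idea, but its validity needs neither assumption. Implicit Q-learning [10] backs up an expectile of action values. The dual description of expectiles is known [11]. We show that an expectile is the optimal conservative value and identify its level.

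**Inference with finite memory.** The closest mathematical predecessor is Hellman and Cover [12]. They showed that, with unlimited samples, the best $m$-state test between two distributions is governed by $e^{(m-1)d}$. Entrywise perturbation bounds for stationary distributions have the same form [13], and the finite-sample problem was studied in [14]. We need a multiplicative bound at every fixed horizon, which we have not found in this literature. Its proof bounds the variation of a martingale, in the spirit of the weight lemma for regular branching programs [15].

**Stealthy deviations.** KL divergence is the usual measure of detectability by an unrestricted observer [16, 17], and it is the first term of (1). Our opponent runs a randomly rounded version of Page's cumulative-sum test [18]. Its score uses a standard property of reverse information projections [19]. The joint law (1), with matching certificates and opponents, is to our knowledge new.

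## 3 Preliminary

**Rounds.** A *round* is a finite two-player game with perfect recall, such as one episode of a finite-horizon Markov game. Its outcome $x$ is the complete play, revealed when the round ends. We receive $r(x)\in[0,1]$. If we use round strategy $\pi$ and the target uses $\mu$, the outcome has law

$$P^{\pi,\mu}(x)=\chi(x)\pi(x)\mu(x).$$

The three factors are the products of the probabilities of chance's moves, our moves, and the target's moves along $x$. The game value is $v=\max_\pi\min_\mu \mathbb E_{P^{\pi,\mu}}r$. We have a *maximin strategy* earning at least $v$, and the target has a *minimax strategy* holding us to $v$.

**Matches and targets.** A *match* has $H$ rounds. Our match policy $\sigma$ may depend on the entire past. An **$m$-state target** $\nu$ has a hidden state $z\in\{0,\dots,m-1\}$, initialized independently in each match. In state $z$ it uses an arbitrary round strategy $\nu_z$. It then moves to $z'\sim T(\cdot\mid z,x)$, with the same kernel $T$ in every round. We write $J(\sigma,\nu)$ for our expected average reward per round. The stationary targets of [1] have $m=1$.

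**Data.** The dataset contains $n$ independent matches. In every round our side uses a known rollout strategy $\rho$, with $\rho(x)>0$ for all $x$.

We evaluate methods in the favorable case assumed by [1], where the data come from a stationary strategy $\mu$. We require their guarantees to be valid for all $m$-state targets.

**Definition 3.1.** *Risk-free value.* A *certifier* is a possibly randomized map from datasets to a match policy $\hat\sigma$ and a claim $\hat u$. It is *sound* if

$$\Pr_\nu\big[J(\hat\sigma,\nu)\ge\hat u\big]\ge0.9\quad\text{for every $m$-state target }\nu.$$

The risk-free value $V=V(n,m,H)$ of $\mu$ is the supremum of the $u$ for which some sound certifier has $\Pr_\mu[\hat u\ge u]\ge0.9$.

Any confidence set of $m$-state targets with coverage $0.9$ yields a sound certifier, which returns the max-min policy over that set and its value. Thus $V$ bounds every valid extension of the objective of [1] to targets with memory.

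**Notation.** Let $p=P^{\rho,\mu}$, let $X$ be its support, and put $b=1+\log(1/\min_{x\in X}p(x))$. The set $\mathcal P=\{P^{\pi,\mu}:\pi\}$ is a compact convex set of distributions on $X$. The distance $d$ is computed on the common support of its arguments and is infinite if their supports differ. Logarithms are natural, and $a_\pm=\max\{\pm a,0\}$.

## 4 Conservative Adaptation Under Hidden Memory

Section 4.1 bounds the extrapolation error caused by hidden memory. Section 4.2 introduces the objective and shows that no method can beat it. Section 4.3 gives certifiers, and Section 4.4 combines the two sides. All proofs are in Appendix A.

### 4.1 Extrapolation Error Under Finite Memory

Consider a chain with $m$ live states. In live state $z$ it draws a label $e$ from a finite set. The pair $(z,e)$ determines a nonnegative cost and the next state. The next state may be a dead state, where the chain stays at no cost.

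**Theorem 4.1.** *Let $P_0(\cdot\mid z)$ and $P_1(\cdot\mid z)$ be time-independent label laws with $d(P_1(\cdot\mid z),P_0(\cdot\mid z))\le\theta$ for every live $z$. Let $C_0$ and $C_1$ be the expected total costs over $H$ steps from the same initial law. For every $H$,*

$$C_1\le e^{m\theta}\,C_0 .$$

The likelihood ratio of a path can be exponential in $H$. The theorem says that a chain with $m$ states can make use of only $m$ steps' worth of it.

### 4.2 The Objective and Its Optimality

**Definition 4.2.** *Two-budget objective.* For $\kappa,\theta\ge0$, let

$$U(\kappa,\theta)=\max\Big\{v+\phi\,(\mathbb E_Pr-v)\ :\ \phi\,\mathrm{KL}(P\|q)\le\kappa,\ \ d(q,p)\le\theta\Big\}. \tag{2}$$

The maximum is over $\phi\in[0,1]$, $P\in\mathcal P$, and distributions $q$ on $X$.

The associated policy plays a strategy inducing $P$ for a fraction $\phi$ of the match, and then plays maximin. The law $q$ is an intermediate that need not be playable. The shift from $p$ to $q$ is hidden by the target's limited memory. The shift from $q$ to $P$ is hidden by the limited length of the match. In the variables $(\phi,\phi P,\phi q)$, problem (2) is a convex program of size polynomial in the game tree of one round.

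**Theorem 4.3.** *Let $m\ge2$, $\varepsilon\in(0,1)$, and $L=\log(2nm/\varepsilon)$. For every game, every $\mu$, and all $n,H$,*

$$V\ \le\ U\Big(\frac{L+b}{H},\ \frac{L}{m-1}\Big)+\varepsilon. \tag{3}$$

*More strongly, let $u$ exceed the right side. There is an $m$-state target against which every match policy earns less than $u$, and whose dataset law is within total variation $1/2$ of that of $\mu$.*

This target plays $\mu$ while keeping a counter of suspicion. When the counter fills, it switches to its minimax strategy.

### 4.3 Certifying a Deviation

Each certifier below solves (2) and then checks the proposed deviation on the data.

- **Consistency test.** For deterministic $\mu$, check that the target never departed from $\mu$.
- **Match weighting.** Estimate the return by clipped importance sampling over matches.
- **Window test.** Use rejection sampling to select short stretches of the logs that resemble the proposed policy. Check that none has a low average reward.

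If a test fails, the certifier plays maximin and claims $v$.

**Theorem 4.4.** *Fix $\kappa,\theta\ge0$ and $\varepsilon\in(0,1)$. Put*

$$\ell=\log(1/\varepsilon),\qquad \Lambda=\big(\sqrt{H\kappa}+\sqrt{2b\ell}\big)^2,\qquad W_0=\big\lceil(m\theta+5\ell+5)/\varepsilon^2\big\rceil .$$

*(i) If $\mu$ is deterministic and $n\ge3e^{m\theta+\Lambda}/\varepsilon$, then $V\ge U(\kappa,\theta)-2\varepsilon-1/H$.*

*(ii) For any $\mu$ and any $m$, if $n\ge20e^{\Lambda}/\varepsilon^2$, then $V\ge U(\kappa,0)-3\varepsilon-1/H$.*

*(iii) For any $\mu$, we have $V\ge U(0,\theta)-4\varepsilon$ whenever $H\ge W_0$ and*

$$n\ \ge\ \frac{28W_0^2}{\varepsilon}\,e^{m\theta}\,\max\Big\{1,\ \frac{e^{W_0\theta^2/2}}{\varepsilon H}\Big\}.$$

Definition 3.1 allows a certifier to be tailored to $\mu$, which only strengthens Theorem 4.3. The certifiers above use $\mu$ only to choose a proposal. Their soundness proofs apply equally to a proposal computed from a behavior clone fitted on held-out matches, with a deterministic clone in case (i).

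### 4.4 The Value of a Dataset

Let $N(u)$ be the least $n$ with $V(n,m,H)\ge u$. For $u\le\max_{P\in\mathcal P}\mathbb E_Pr$, define

$$I(u)=\min\{H\kappa+m\theta\ :\ U(\kappa,\theta)\ge u\}.$$

**Theorem 4.5.** *For every game, $m\ge2$, $H\ge1$, and $\varepsilon\in(0,1)$,*

$$\log N(u+\varepsilon)\ \ge\ \frac{m-1}{2m-1}\,\big(I(u)-b\big)-\log\frac{2m}{\varepsilon}.$$

*If $\mu$ is deterministic, then also*

$$\log N\big(u-2\varepsilon-1/H\big)\ \le\ \Big(\sqrt{I(u)}+\sqrt{2b\log(1/\varepsilon)}\Big)^2+\log\frac4\varepsilon .$$

For large $m$ and $I$, and up to the stated slack in value, the sample complexity therefore lies between about $e^{I/2}$ and $e^{I}$. The factor of two disappears when one resource is abundant.

**Corollary 4.6.** *Fix the game, $\rho$, and $\mu$. Let $n,m,H\to\infty$ with $(\log n)/m\to\theta$ and $(\log n)/H\to\kappa$, both finite.*

*(a) If $\theta=0$, then $V\to U(\kappa,0)$.*

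*(b) Suppose $\kappa=0$, and either $\mu$ is deterministic or $\log H/\log n\to\infty$. Then*

$$V\to U(0,\theta)=\max\Big\{v,\ \max_{P\in\mathcal P:\ d(P,p)\le\theta}\mathbb E_Pr\Big\}.$$

*(c) If a round is a matrix game and $R(a)$ is the mean reward of action $a$ against $\mu$, the inner maximum in (b) is the solution $u$ of*

$$e^\theta\,\mathbb E_{\rho}(R-u)_+=\mathbb E_{\rho}(R-u)_- .$$

The solution in (c) is the $\tau$-expectile of $R$, where $\tau/(1-\tau)=e^\theta=\lim n^{1/m}$. In this setting, the statistic used by implicit Q-learning is exactly the best guarantee whenever it exceeds $v$. Its level is set by the dataset size and the opponent's memory.

The last result covers all regimes at once, for deterministic and randomized $\mu$.

**Corollary 4.7.** *Suppose $v\le\mathbb E_pr<\max_{P\in\mathcal P}\mathbb E_Pr$. There is a constant $C$, depending only on the game, $\rho$, and $\mu$, such that for all $m\ge2$, $H\ge1$, and $n\ge(2\min\{m,H\})^C$,*

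$$\frac gC\ \le\ V-\mathbb E_pr\ \le\ Cg,\qquad\text{where }\ g=\min\Big\{1,\ \frac{\log n}{m}+\sqrt{\frac{\log n}{H}}\Big\}.$$

Thus about $\sqrt{H\log n}$ hidden states are as damaging as unlimited memory. With fewer states, we can safely deviate much further than a full statistical analysis of the match would allow.

## 5 Didactic Rock-Paper-Scissors Example

Score a win, draw, and loss as $1$, $1/2$, and $0$. Suppose the rollout strategy is uniform and the target played Rock in every logged round. The only stationary consistent target is "always Rock". The objective of [1] therefore recommends always playing Paper and predicts a return of $1$.

Now allow $m$ hidden states, and put $\beta=n^{1/m}$. In the limit of Corollary 4.6(b), the risk-free value is

$$u=\frac{\beta+1/2}{\beta+2}.$$

It equals $5/8$ with $2^m$ matches and $7/8$ with $10^m$ matches. The optimal strategy plays Paper, Rock, and Scissors in the proportions $\beta:1:1$. Unlike a KL-regularized strategy, it plays the losing move as often as the drawing move.

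To see why this is the limit, let the target move a counter up when our reward exceeds $u$ and down otherwise, with probability proportional to the margin. Under uniform play a downward move is $\beta$ times as likely as an upward one, so the counter fills in roughly one match out of $\beta^m=n$. Any policy that averages more than $u$ gives the counter an upward drift and fills it.

## 6 Conclusion

We characterized what offline data can guarantee against an opponent that may adapt back. The guarantee is governed by a KL budget and a projective budget, each growing only logarithmically with the dataset.

Several limitations remain. When both budgets matter, we determine the sample exponent only within a factor of two for deterministic logged behavior. For randomized behavior in that regime, we determine only the order of the gain. We assume a known stationary rollout strategy, and we prove optimality only when the logged behavior is stationary, although soundness holds for every $m$-state target. Finally, the target must pay for any clock out of its $m$ states. A free clock leads to the different phenomena of the coin problem [20].

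# A Proof

## Proof of Theorem 4.1

There is a function $\lambda(z,e)\in[0,\theta]$ with $P_1(e\mid z)\propto P_0(e\mid z)e^{\lambda(z,e)}$. For $s\in[0,1]$, let $P_s(e\mid z)\propto P_0(e\mid z)e^{s\lambda(z,e)}$, and let $C(s)$ be the expected total cost under $P_s$. By Grönwall's inequality, it suffices to show $C'(s)\le m\theta\,C(s)$.

Fix $s$. Let $Z_t$, $c_t$, and $\lambda_t$ be the state, the cost, and the value of $\lambda$ at step $t=0,\dots,H-1$. Let $h_t(z)$ be the expected remaining cost from state $z$ at time $t$. It vanishes at $t=H$ and at the dead state. Because the chain is time-independent and costs are nonnegative,

$$h_{t+1}(z)\le h_t(z). \tag{4}$$

The increment $\Delta_t=c_t+h_{t+1}(Z_{t+1})-h_t(Z_t)$ has conditional mean zero and vanishes when $Z_t$ is dead. Differentiating the label law at one step at a time gives

$$C'(s)=\sum_t\mathbb E[\lambda_t\Delta_t]\le\theta\sum_t\mathbb E(\Delta_t)_+ . \tag{5}$$

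Fix a live state $z$, and put $G_t=(h_t(Z_t)-h_t(z))_+$. By $c_t\ge0$ and (4),

$$c_t+G_{t+1}\ \ge\ \big(h_t(Z_t)-h_t(z)+\Delta_t\big)_+ .$$

By Jensen's inequality, the conditional mean of the right side is at least $G_t$. When $Z_t=z$, we have $G_t=0$ and the right side equals $(\Delta_t)_+$. Hence

$$\mathbb E[c_t+G_{t+1}-G_t]\ \ge\ \mathbb E\big[\mathbf 1\{Z_t=z\}(\Delta_t)_+\big].$$

Sum over $t$. Since $G_H=0$ and $G_0\ge0$, the left sides sum to at most $C(s)$. Summing over the $m$ live states gives $\sum_t\mathbb E(\Delta_t)_+\le mC(s)$. Substituting into (5) completes the proof. ∎

## Proof of Theorem 4.3

Put $\theta=L/(m-1)$, $\beta=e^\theta$, and $\kappa=(L+b)/H$. Fix $u>U(\kappa,\theta)+\varepsilon$. The set $Q=\{q:d(q,p)\le\theta\}$ is compact and convex.

**Step 1: a score.** For $\alpha\ge0$, define

$$F(\alpha)=\max_{P\in\mathcal P,\ q\in Q}\big\{\mathbb E_Pr-\alpha\,\mathrm{KL}(P\|q)\big\}.$$

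By joint convexity of KL, the function $U(\cdot,\theta)$ is concave. It is also nondecreasing, so it has a supergradient $\alpha\ge0$ at $\kappa>0$. Apply the supergradient inequality to the points of (2) with $\phi=0$ and with $\phi=1$. This gives $\max\{v,F(\alpha)\}+\alpha\kappa\le U(\kappa,\theta)$. Since $F$ is nonincreasing, we may increase $\alpha$ slightly and obtain $\alpha>0$ with

$$\max\{v,F(\alpha)\}+\alpha\kappa+\varepsilon<u. \tag{6}$$

Let $(P^*,q^*)$ attain $F=F(\alpha)$. The law $P^*$ has full support on $X$, since otherwise moving it toward $p$ would increase the objective at an infinite rate. Define $y=\log(P^*/q^*)$. The first-order conditions in $P$ and in $q$ read

$$\mathbb E_Pr\le F+\alpha\,\mathbb E_Py\quad(P\in\mathcal P),\qquad\qquad \mathbb E_qe^{y}\le1\quad(q\in Q). \tag{7}$$

Taking $q=p$ shows $y\le b$. Taking $q\propto p\,\beta^{\mathbf 1\{y>0\}}$ shows

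$$\beta\,\mathbb E_p(e^y-1)_+\le\mathbb E_p(e^y-1)_- . \tag{8}$$

Since $e^y-1\ge y$, inequality (8) implies $\beta\,\mathbb E_py_+\le\mathbb E_py_-$. Using (7) with $P=p$, and $F\le1$, we obtain

$$(1-1/\beta)\,\mathbb E_py_-\ \le\ -\mathbb E_py\ \le\ 1/\alpha. \tag{9}$$

**Step 2: the target.** Define $s\in(0,1)$ by $1/s=1+\varepsilon H/(\alpha L)$. The target starts at $Z=0$ and plays $\mu$ while $Z<m-1$. After outcome $x$, it rounds $sy(x)/\theta$ at random to an adjacent integer $K$, preserving the mean. It then updates

$$Z\leftarrow\min\{m-1,\ \max\{0,Z+K\}\}.$$

In state $m-1$ it stays forever and plays its minimax strategy. Since $\rho$ has full support, every outcome produced by $\mu$ lies in $X$, so the update is well defined.

**Step 3: the target reproduces the data.** Let $\psi$ be the piecewise linear interpolation of $k\mapsto\beta^k$ on the integers. Then $\mathbb E[\beta^K\mid x]=\psi(sy(x)/\theta)$. Wherever it exists, $\psi'(\xi)=(\beta-1)\beta^{\lfloor\xi\rfloor}$ lies between $(\beta-1)\beta^{\xi-1}$ and $(\beta-1)\beta^\xi$. Integrate from $0$, using the upper bound for positive arguments and the lower bound for negative ones:

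$$\psi(y/\theta)-1\ \le\ \frac{\beta-1}{\beta\theta}\,\big[\beta(e^y-1)_+-(e^y-1)_-\big].$$

By (8), $\mathbb E_p\psi(y/\theta)\le1$. Since $\psi$ is convex with $\psi(0)=1$ and $s\le1$, it follows that $\mathbb E\beta^K\le1$ under the rollout strategy.

For an update from $Z\ge0$ to $Z'$,

$$\beta^{Z'}\le\beta^{Z+K}+(1-\beta^K)_+\le\beta^{Z+K}+(1-1/\beta)K_- .$$

Rounding never crosses zero, so $\mathbb EK_-=(s/\theta)\,\mathbb E_py_-$. By (9), each round increases $\mathbb E\beta^Z$ by at most $s/(\alpha\theta)\le(m-1)/(\varepsilon H)$. At the end of a match, therefore, $\mathbb E\beta^Z\le m/\varepsilon$.

By Markov's inequality, the counter fills in a given match with probability at most $(m/\varepsilon)e^{-L}=1/(2n)$. Unless it fills, the target behaves exactly as $\mu$. The two dataset laws are thus within total variation $1/2$.

**Step 4: no policy earns $u$.** Fix any match policy $\sigma$. Let $\tau\le H$ be the number of rounds that begin with $Z<m-1$. Whether round $t$ is among them is determined before it is played. Given the past, the outcome law of each such round lies in $\mathcal P$.

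Reflection at zero only raises the counter, so $\sum_{t<\tau}K_t\le m-2$. Also $K_\tau\le sb/\theta+1$. Therefore

$$\mathbb E\sum_{t\le\tau}y(x_t)=\frac\theta s\,\mathbb E\sum_{t\le\tau}K_t\ \le\ \frac Ls+b\ =\ H\kappa+\frac{\varepsilon H}{\alpha}.$$

Apply (7) to these rounds. Each later round yields at most $v$ in expectation, so

$$H\,J(\sigma,\nu)\ \le\ F\,\mathbb E\tau+\alpha H\kappa+\varepsilon H+v\,(H-\mathbb E\tau).$$

By (6), the right side is less than $Hu$.

Finally, suppose a certifier claims at least $u$ with probability at least $0.9$ under $\mu$. By Step 3 it does so with probability at least $0.4$ under this target, and by Step 4 every such claim is false. It is not sound, which proves (3). ∎

## Proof of Theorem 4.4

We first record three elementary facts.

**Lemma A.1.**

*(a) If $d(q,q')\le\theta$, then $\mathrm{KL}(q\|q')\le\theta^2/8$.*

*(b) If $q$ minimizes $\mathrm{KL}(P\|q)$ subject to $d(q,p)\le\theta$, then $P/q\le e^b$.*

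*(c) Suppose $P/q\le e^b$ and $h\,\mathrm{KL}(P\|q)\le H\kappa$. For independent $x_1,\dots,x_h\sim P$, we have $\prod_tP(x_t)/q(x_t)\le e^\Lambda$ with probability at least $1-\varepsilon$.*

*Proof.* (a) Let $\lambda=\log(q/q')$ and $q_s\propto q'e^{s\lambda}$. Then $\mathrm{KL}(q\|q')=\int_0^1s\,\mathrm{Var}_{q_s}(\lambda)\,ds$, and each variance is at most $\theta^2/4$.

(b) Consider $\sum_x[q(x)-P(x)\log q(x)]$ on the cone of vectors satisfying $ap\le q\le e^\theta ap$ for some $a>0$. On each ray its minimum is at total mass one, so our $q$ minimizes it over the whole cone. Fix an $a$ for this $q$. Coordinatewise minimization shows that $q(x)$ is $P(x)$ clipped to $[ap(x),e^\theta ap(x)]$. Total mass one forces $e^\theta a\ge1$. Hence $q\ge\min\{P,p\}$, which gives the claim.

(c) Let $y=\log(P/q)\le b$. We have $e^{-y}-1+y\ge y^2/(2+y_+)$ for all real $y$. Also $\mathbb E_Pe^{-y}\le1$. It follows that $\mathbb E_Py^2\le3b\,\mathrm{KL}(P\|q)$. By the one-sided Bernstein inequality, with probability at least $1-\varepsilon$,

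$$\sum_ty(x_t)\le H\kappa+\sqrt{6bH\kappa\ell}+b\ell\le\Lambda. \qquad∎$$

**Part (i).** Take an optimizer $(\phi,P,q)$ of (2), with $q$ chosen as in Lemma A.1(b). Let $\pi$ induce $P$, and put $h=\lfloor\phi H\rfloor$. Let $\sigma$ play $\pi$ for $h$ rounds and maximin afterwards. Set

$$u_0=v+(h/H)(\mathbb E_Pr-v)\ \ge\ U(\kappa,\theta)-1/H.$$

If every logged outcome lies in $X$, output $(\sigma,u_0-2\varepsilon)$. This always happens under $\mu$.

For soundness, fix an $m$-state target $\nu$. Since $\mu$ is deterministic, $\mu(x)=1$ on $X$. Thus $P^{\pi',\nu_z}(x)=P^{\pi',\mu}(x)\,\nu_z(x)$ for all $x\in X$ and all $\pi'$.

Define an automaton that reads letters from $X$. On letter $x$ in state $z$, it dies with probability $1-\nu_z(x)$, and otherwise moves according to $T$. Let $a_k(Q')$ be its probability of dying within $k$ independent letters of law $Q'$. By the identity above, $a_k(P^{\pi',\mu})$ is the probability that some outcome leaves $X$ in $k$ rounds of $\pi'$ against $\nu$. Moreover, play against $\nu$ can be coupled to agree with play against $\mu$ until death.

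If $a_H(p)>3/n$, the test passes with probability at most $e^{-3}<0.1$. Otherwise, apply Theorem 4.1 with cost one at death. A label consists of the letter and the next state, and the ratio of the two label laws is $q(x)/p(x)$. This gives

$$a_h(q)\le a_H(q)\le3e^{m\theta}/n\le\varepsilon e^{-\Lambda}.$$

By Lemma A.1(c), $a_h(P)\le e^\Lambda a_h(q)+\varepsilon\le2\varepsilon$. The coupling and the maximin guarantee give $J(\sigma,\nu)\ge u_0-2\varepsilon$.

**Part (ii).** Choose $\pi,h,\sigma,u_0$ as above, with $\theta=0$ and $q=p$. For a logged match, define

$$w=\prod_{t\le h}\frac{\pi(x_t)}{\rho(x_t)},\qquad Y=\mathbf 1\{w\le e^\Lambda\}\,\frac wH\sum_{t\le h}r(x_t).$$

Against any target, $w$ is the likelihood ratio of the first $h$ rounds. So $\mathbb EY$ is at most the contribution of those rounds to $J(\sigma,\nu)$, and $\mathbb EY^2\le e^\Lambda$. By Chebyshev's inequality, the sample mean $\bar Y$ is within $\varepsilon$ of $\mathbb EY$ with probability at least $0.95$.

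The claim $\bar Y-\varepsilon+v(H-h)/H$ is therefore sound. Under $\mu$, clipping loses at most $\varepsilon$ by Lemma A.1(c). The claim is then at least $u_0-3\varepsilon$ with probability at least $0.95$.

**Part (iii).** The value $v$ can always be certified. It therefore suffices to certify $j-4\varepsilon$, where $j=\mathbb E_Pr$, $P=P^{\pi,\mu}$, and $d(P,p)\le\theta$.

*Extending the strategy.* On $X$, the ratio $\pi(x)/\rho(x)$ lies in an interval $[a,e^\theta a]$ with $a>0$. At any partial play reachable under $(\rho,\mu)$, the ratio accumulated so far is a conditional mean of terminal ratios, so it lies in the same interval. Set $\pi=\rho$ at our information sets that are unreachable under $(\rho,\mu)$. By perfect recall, the ratio along any play then equals its value just after our last reachable information set. Hence it lies in $[a,e^\theta a]$ for *every* outcome, and $P$ is unchanged.

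*The test.* Let $k=\lfloor H/W_0\rfloor$ and $W=\lfloor H/k\rfloor$. Then $W_0\le W<2W_0$ and $kW\ge H-k\ge(1-\varepsilon)H$. Put

$$M=\max\{H,\ e^{W\theta^2/4}/\varepsilon\},\qquad n_1=\Big\lceil\frac{6W^2e^{m\theta}M}{\varepsilon H}\Big\rceil .$$

Since $M\ge H$, we have $n_1\le7W^2e^{m\theta}M/(\varepsilon H)\le n$.

A *window* is a run of $W$ consecutive rounds of a match. Its weight $w$ is the product of $\pi(x)/\rho(x)$ over those rounds. It is *poor* if its average reward is below $j-\varepsilon$. In the first $n_1$ matches, flag each poor window having $w\le M$ with probability $w/M$, using independent coins. If nothing is flagged, play $\pi$ throughout and claim $j-4\varepsilon$.

For a target $\nu$, let $f(z)$ be the probability that a window played with $\pi$ from hidden state $z$ is poor and has $w\le M$. By change of measure, a logged window starting in state $z$ is flagged with conditional probability $f(z)/M$.

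*The test passes under $\mu$.* Put $\xi=W\varepsilon^2\ge m\theta+5\ell+5$. Hoeffding's inequality gives $f\le e^{-2\xi}$. The expected number of flags is at most

$$n_1He^{-2\xi}/M\ \le\ 7\xi^2e^{m\theta+5\ell-2\xi}\ \le\ 7\xi^2e^{-\xi-5}\ <\ 0.05 .$$

*Soundness.* Fix $\nu$, and let $Z_t$ be its state after $t$ rounds. Define

$$A=\sum_{t=0}^{H-W}\mathbb E_{\rho,\nu}\,f(Z_t).$$

Suppose first that $A\le\varepsilon He^{-m\theta}/W$. We show that the claim is true. Play $\pi$, and cut the first $kW$ rounds into $k$ disjoint windows.

In each round, the log ratio lies in an interval of length $\theta$. Its conditional mean is at most $\theta^2/8$ by Lemma A.1(a). By the Azuma–Hoeffding inequality, each window satisfies, with probability at least $1-\varepsilon$,

$$\log w\le W\theta^2/8+\theta\sqrt{W\ell/2}\le W\theta^2/4+\ell\le\log M .$$

Apply Theorem 4.1 with labels $(x,z')$, cost $f(z)$, and horizon $H-W+1$. It bounds the expected number of poor windows with $w\le M$ by $e^{m\theta}A$. So the expected number of poor windows among the $k$ is at most $k\varepsilon+e^{m\theta}A$. Hence

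$$J(\pi,\nu)\ \ge\ \frac{kW}{H}(j-\varepsilon)-\frac WH\big(k\varepsilon+e^{m\theta}A\big)\ \ge\ j-4\varepsilon .$$

Suppose instead that $A>\varepsilon He^{-m\theta}/W$. We show that the test is likely to fail. Let $B$ be the number of flags in one match, so that $\mathbb EB=A/M$.

Condition on the position of the first flagged window. That window and the later ones overlapping it contribute at most $W$ flags. Each later disjoint window is flagged with conditional probability at most $1/M$, and together they contribute at most $H/M\le1$ in expectation. Thus $\mathbb EB\le(W+1)\Pr[B>0]$, and

$$\Pr[B>0]\ \ge\ \frac{\varepsilon He^{-m\theta}}{2W^2M}\ \ge\ \frac3{n_1}.$$

The test passes with probability at most $e^{-3}<0.1$. ∎

## Proof of Theorem 4.5

Suppose $V(n,m,H)\ge u+\varepsilon$, and let $L=\log(2nm/\varepsilon)$. By (3), the pair $\big((L+b)/H,\ L/(m-1)\big)$ is feasible in the definition of $I(u)$. Hence

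$$I(u)\le b+\frac{2m-1}{m-1}\,L,$$

which rearranges to the first inequality.

For the second, apply Theorem 4.4(i) to a pair $(\kappa,\theta)$ attaining $I(u)$, and use $m\theta+\Lambda\le(\sqrt{I(u)}+\sqrt{2b\ell})^2$. ∎

## Proof of Corollary 4.6

We first check that $U$ is continuous. It is upper semicontinuous by compactness. For lower semicontinuity, take a feasible $(\phi,P,q)$ and mix both $P$ and $q$ with $p$ at a small weight $\eta$. Each constraint value is either zero and remains zero, or decreases strictly. The objective changes by at most $\eta$.

The value $V$ is nonincreasing in $m$. Apply Theorem 4.3 with $m'=\min\{m,H^2\}$ states and a fixed $\varepsilon$. The arguments of $U$ in (3) tend to $(\kappa,\theta)$. Letting $\varepsilon\to0$ gives $\limsup V\le U(\kappa,\theta)$.

For the lower bounds, fix $\varepsilon,\eta\in(0,1)$.

- For (a), use Theorem 4.4(ii) with KL budget $(1-\eta)(\log n)/H$.
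- For (b) with deterministic $\mu$, use Theorem 4.4(i) with KL budget zero and projective budget $\theta'=(1-\eta)(\log n)/m$.
- For (b) with general $\mu$, use Theorem 4.4(iii) with the same $\theta'$. Here $W_0=O(\log n)$, and $e^{W_0\theta'^2/2}=n^{O(1)}=o(H)$.

In each case the required sample size is $n^{1-\eta+o(1)}$, which is eventually at most $n$. Now let $\varepsilon,\eta\to0$.

For (c), the strategies with $d(P^{\pi,\mu},p)\le\theta$ are exactly those with $\pi\propto\rho w$ for weights $w(a)\in[1,e^\theta]$. All of them earn at most $u$ if and only if $\max_w\mathbb E_\rho[w(R-u)]\le0$. This maximum equals $e^\theta\mathbb E_\rho(R-u)_+-\mathbb E_\rho(R-u)_-$, which is continuous and strictly decreasing in $u$. ∎

## Proof of Corollary 4.7

Write $L=\log n$. We take $C$ large enough that $L\ge1$. Implicit constants depend only on the game, $\rho$, and $\mu$.

**Upper bound.** Pinsker's inequality, Lemma A.1(a), and $v\le\mathbb E_pr$ give

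$$U(\kappa,\theta)\le\mathbb E_pr+\sqrt{\kappa/2}+\theta/4 .$$

Apply Theorem 4.3 with $m'=\min\{m,H+1\}$ states and $\varepsilon=1/m'$. Since $m'\le n$, the gain is $O(L/m'+\sqrt{L/H})$. If $L\le H$, then $L/m'\le L/m+\sqrt{L/H}$. If $L>H$, then $g=1$. The gain never exceeds one, so it is $O(g)$ in both cases.

**Lower bound.** Let $P^\star\in\mathcal P$ be induced by a best response, and put $\delta=\mathbb E_{P^\star}r-\mathbb E_pr>0$. For $s\le1/2$, the mixture $P_s=(1-s)p+sP^\star$ lies in $\mathcal P$ and gains $s\delta$. It satisfies $d(P_s,p)=O(s)$ and $\mathrm{KL}(P_s\|p)=O(s^2)$.

Let $g_1=\min\{1,L/m\}$ and $g_2=\min\{1,\sqrt{L/H}\}$, so that $g\le g_1+g_2$. Fix a small constant $\eta>0$. Set

$$s=\begin{cases}\eta g_2&\text{if }g_2\ge\eta^2g_1,\\ \eta g_1&\text{otherwise,}\end{cases}\qquad\qquad\varepsilon=s\delta/8 .$$

In both cases $s\ge\eta^3\max\{g_1,g_2\}\ge\eta^3/\min\{m,H\}$. By taking $C$ large in terms of $\eta$, we ensure that $\ell+1+\log L\le\eta L$.

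In the first case, $H\,\mathrm{KL}(P_s\|p)=O(\eta^2L)$. Use the certifier of Theorem 4.4(ii) with $P=P_s$ and $\phi=1$, so that there is no rounding loss $1/H$. It needs $e^{O(\eta L)}$ matches.

In the second case, take $\theta=d(P_s,p)$. Then

$$m\theta=O(\eta L),\qquad W_0=O\big(L/(\eta g_1^2)\big),\qquad W_0\theta^2=O(\eta L),\qquad \log W_0=O(\eta L).$$

The case condition gives $H>L/(\eta^4g_1^2)$, so $H\ge W_0$ for small $\eta$. Theorem 4.4(iii) again needs $e^{O(\eta L)}$ matches.

For small enough $\eta$, both requirements are at most $n$. The certified gain is at least $s\delta-4\varepsilon=s\delta/2\ge\eta^3\delta g/4$. ∎
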